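# A short proof of the minimax rate for classification with unknown class-conditional label noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reeve and Kabán (2019a) found the minimax rate, up to logarithms, for classification on non-compact metric spaces when training labels are flipped with unknown class-dependent probabilities. We give shorter proofs of their lower bound and their adaptive high-probability upper bound. Both proofs rest on one observation: classifying a point requires data near that point and near one almost pure point of the opposite class. For the lower bound, we make each Bayes label the product of two bits, one stored at each of these locations. A single family of distributions then gives both regimes of the rate. For the upper bound, one pointwise lemma and one integral suffice, with no separate theory of regression or supremum estimation.

## 1 Introduction

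Class-conditional label noise shifts the threshold at which the observed regression function should be cut. If the clean regression function has infimum zero and supremum one, the correct threshold is the midpoint of the observed function's range (Scott et al., 2013; Menon et al., 2015). On a non-compact space, the ends of this range may be approached only where data are scarce.

Reeve and Kabán (2019a), henceforth RK, quantified the resulting cost. Their minimax exponent is the smaller of two numbers. One is the noise-free exponent of Gadat et al. (2016), and the other reflects the difficulty of finding the threshold. We reprove both halves of this result, Theorems 1 and 5 of RK, over their full parameter ranges. The simplifications are as follows.

- **One lower bound construction replaces two.** RK use a four-point space with Birgé's lemma for one exponent, and an ultrametric tree with Audibert's lemma for the other. They verify the assumptions separately for each. We use one family, given by a four-column table, and one application of Pinsker's inequality (Theorem 1). Their condition $d\ge\alpha\beta$ is not needed.
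- **One sign test replaces the estimation theory.** RK prove a regression bound and a supremum estimation bound, and join them with a perturbation lemma for ratios. We show directly that a nearest neighbour statistic has the correct sign when it first becomes significant (Lemma 2). Since this rule differs from RK's, we also deduce the lemma for their original classifier, in a few lines and on the same event.
- **One integral replaces peeling and balancing.** Integrating over the margin removes RK's dyadic decomposition by density and their closing case analysis (Theorem 3).

Beyond elementary probability, we use only the inequalities of Hoeffding, Chernoff and Pinsker. Section 2 gives the setting, Section 3 the lower bound and Section 4 the upper bound. Section 5 identifies the ideas taken from earlier work. The appendices complete the proofs.

## 2 The statistical setting

Let $(\mathcal X,\rho)$ be a metric space and let $\mathbb P$ be the law of $(X,Y,\tilde Y)\in\mathcal X\times\{0,1\}^2$. The learner sees $n$ independent copies $(X_i,\tilde Y_i)$ of $(X,\tilde Y)$ and must predict $Y$. We write $\Pr$ and $\mathbb E$ for probability and expectation over this sample.

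Let $\mu$ be the law of $X$, let $\mathcal X_\mu$ be its support, and let $B_r(x)$ denote an open ball. Put
$$\eta(x)=\mathbb P[Y=1\mid X=x],\qquad \phi^*=\mathbb 1\{\eta\ge1/2\},\qquad g=|2\eta-1|.$$
The excess risk of a decision rule $\phi$ is
$$\mathcal E(\phi)=\mathbb P[\phi(X)\ne Y]-\mathbb P[\phi^*(X)\ne Y]=\int_{\{\phi\ne\phi^*\}}g\,d\mu .$$

Let $\Gamma$ collect exponents $\alpha\ge0$, $\beta\in(0,1]$ and $d,\gamma,\tau>0$, together with constants $C_\alpha,C_\beta,C_\gamma,C_\tau\ge1$ and $\nu,t_\gamma,t_\tau\in(0,1)$. RK's class $\mathcal P(\Gamma)$ consists of the distributions, on any metric space, that satisfy the following six assumptions for some $\omega:\mathcal X\to(0,1)$.

**Assumption 1 (Label noise).** Given $(X,Y)$, we have $\tilde Y\ne Y$ with probability $\pi_Y$, where $\pi_0,\pi_1\in(0,1)$ and $\pi_0+\pi_1<\nu$.

**Assumption 2 (Margin).** $\mu(0<|\eta-1/2|<\xi)\le C_\alpha\xi^\alpha$ for $\xi\in(0,1)$.

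**Assumption 3 (Hölder continuity).** $|\eta(x)-\eta(x')|\le C_\beta\,\rho(x,x')^\beta$ whenever $\rho(x,x')<1$.

**Assumption 4 (Minimal mass).** $\mu(B_t(x))\ge\omega(x)t^d$ for $x\in\mathcal X_\mu$ and $t\in(0,1)$.

**Assumption 5 (Tail).** $\mu(\omega<\epsilon)\le C_\gamma\epsilon^\gamma$ for $\epsilon\in(0,t_\gamma)$.

**Assumption 6 (Quantitative range).** For $\epsilon\in(0,t_\tau)$, the infima of $\eta$ and of $1-\eta$ over $\{x\in\mathcal X_\mu:\omega(x)>\epsilon\}$ are both at most $C_\tau\epsilon^\tau$.

As is implicit in RK, $\omega$ is measurable and $\mu(\mathcal X_\mu)=1$. By Assumption 1, the corrupted regression function is
$$f(x):=\mathbb P[\tilde Y=1\mid X=x]=\pi_0+b\,\eta(x),\qquad b:=1-\pi_0-\pi_1>1-\nu. \tag{1}$$
Thus $f$ takes values in $[\pi_0,1-\pi_1]$ and also satisfies Assumption 3.

Finally, set
$$s=2+d/\beta,\qquad \kappa=\max\{\alpha/\gamma,\ 1/\tau\}.$$
RK's exponent then becomes a single fraction:
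$$\min\left\{\frac{\gamma\beta(\alpha+1)}{\gamma(2\beta+d)+\alpha\beta},\ \frac{\tau\beta(\alpha+1)}{\tau(2\beta+d)+\beta}\right\}=\frac{1+\alpha}{s+\kappa}.$$

## 3 A minimax lower bound for classification with unknown label noise

**Theorem 1.** *Suppose that $\gamma\le1$, $C_\alpha\ge4^\alpha$ and $t_\gamma,t_\tau\le1/3$. There is $c(\Gamma)>0$ such that, for every $n\ge1$,*
$$\inf_{\hat\phi}\ \sup_{\mathbb P\in\mathcal P(\Gamma)}\mathbb E\,\mathcal E(\hat\phi)\ \ge\ c(\Gamma)\,n^{-\frac{1+\alpha}{s+\kappa}},$$
*where $\hat\phi$ ranges over all classifiers built from the corrupted sample.*

This contains Theorem 1 of RK, which also assumes $d\ge\alpha\beta$ and $t_\gamma<1/24$.

The proof, in Appendix A, uses query points $1,\dots,m$, with margins of order $h$ and total mass of order $h^\alpha$. A bit $\sigma_j$ moves $f$ at query $j$. A further bit $\sigma_0$ moves the minimum of $f$, attained at an anchor point $0$, and therefore moves the threshold. The Bayes label at $j$ is $\sigma_0\sigma_j$.

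The tail assumption allows $\omega\asymp h^{\alpha/\gamma}$ at the queries. The range assumption allows $\omega\asymp h^{1/\tau}$ at the anchor. One of the two bits is therefore stored at a point of mass $O(h^{\kappa+d/\beta})$, and it cannot be read when $nh^{s+\kappa}$ is small. The argument is the same whichever bit this is.

## 4 An adaptive algorithm with a matching upper bound

### 4.1 Constructing the algorithm

For $k\in[n]$, let $\hat f_k(x)$ be the mean corrupted label of the $k$ sample points nearest to $x$. Ties are broken without looking at labels, say by index. Given $\delta\in(0,1)$, put
$$L=\log(12n/\delta),\qquad e_k=\sqrt{L/k}.$$
By (1), $2\eta(x)-1$ has the sign of $2f(x)-\pi_0-(1-\pi_1)$. We use the empirical counterpart
$$T_k(x)=2\hat f_k(x)-\min_{j\in[n]}\hat f_k(X_j)-\max_{j\in[n]}\hat f_k(X_j).$$

> **Algorithm 1.** Find the least $k\in[n]$ with $|T_k(x)|>4e_k$ and output $\mathbb 1\{T_k(x)>0\}$. If there is no such $k$, output $1$.

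The algorithm uses neither $\Gamma$ nor $\omega$. For small $k$, the minimum and maximum can be poor estimates of $\pi_0$ and $1-\pi_1$. This does no harm, because all three terms use the same $k$ and the threshold $4e_k$ covers their combined fluctuation.

### 4.2 A pointwise guarantee from two balls

Call $z$ an *anchor for* $x$ if either

- $\eta(x)>1/2$ and $\eta(z)\le g(x)/2$, or
- $\eta(x)<1/2$ and $1-\eta(z)\le g(x)/2$.

**Lemma 2.** *Let $\hat\phi$ be Algorithm 1 or RK's classifier, and let $\mathbb P\in\mathcal P(\Gamma)$. There is a constant $A=A(\Gamma)$ with the following property. If $x,z\in\mathcal X_\mu$, the point $z$ is an anchor for $x$, and*
$$\min\{\omega(x),\omega(z)\}\ge\frac{AL}{n\,g(x)^s},$$
*then $\Pr[\hat\phi(x)\ne\phi^*(x)]\le\delta^2$.*

**Proof.** Define $h$, $k$ and $r$ by
$$h=(1-\nu)g(x)/32,\qquad k=\lceil L/h^2\rceil,\qquad C_\beta(3r)^\beta=h/4 .$$
Then $3r<1$, $k\le 2L/h^2$ and $h/\sqrt2\le e_k\le h$. By Assumption 4, each of $B_r(x)$ and $B_r(z)$ contains at least $ALr^d/g(x)^s$ sample points in expectation. This quantity equals $AL/h^2$ times a positive constant depending only on $\Gamma$. Fix $A$ large enough that it is at least $2k$. In particular, $k\le n/2$.

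Let $\bar f_q(y)$ be the mean of $f$ over the $q$ sample points nearest to $y$. Consider the event that

1. each of $B_r(x)$ and $B_r(z)$ contains at least $k$ sample points, and
2. $|\hat f_q(y)-\bar f_q(y)|\le e_q$ for all $q\in[n]$ and $y\in\{x,X_1,\dots,X_n\}$.

Chernoff's inequality gives $\Pr[N\le\mathbb EN/2]\le e^{-\mathbb EN/8}$ for binomial $N$. So the first condition fails for each ball with probability at most $e^{-k/4}\le e^{-2L}$. Given the features, Hoeffding's inequality bounds the failure probability for each pair $(q,y)$ by $2\exp(-2qe_q^2)=2e^{-2L}$. The event therefore fails with probability at most $(2+2n(n+1))e^{-2L}\le\delta^2$.

Assume that it holds, and pick $X_i\in B_r(z)$. The $k$ nearest neighbours of $x$ lie within $r$ of $x$. Those of $X_i$ lie within $2r$ of $X_i$, and hence within $3r$ of $z$. The Hölder property of $f$ gives
$$|\hat f_q(x)-f(x)|\le e_q+h/4,\qquad|\hat f_q(X_i)-f(z)|\le e_q+h/4\qquad(q\le k). \tag{2}$$

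Suppose that $\eta(x)>1/2$; the other case follows by exchanging the two labels. From (1) and the definition of an anchor,
$$\hat f_q(X_j)\le1-\pi_1+e_q\qquad(j,q\in[n]), \tag{3}$$
$$2f(x)-f(z)-(1-\pi_1)=b\,\big(g(x)-\eta(z)\big)\ge16h. \tag{4}$$
Bound the minimum in $T_q(x)$ by $\hat f_q(X_i)$. Then (2)–(4) give
$$T_q(x)\ge15h-4e_q\qquad(q\le k).$$
Algorithm 1 therefore cannot stop with a negative value at any $q\le k$. It stops by step $k$, since $T_k(x)\ge11h>4e_k$. Hence it outputs $1$.

Appendix C shows that (2)–(4) also force RK's classifier to output $1$. ∎

### 4.3 A high-probability upper bound

**Theorem 3.** *Suppose that $\gamma>\beta/(2\beta+d)$, that is, $s\gamma>1$. Let $\hat\phi$ be Algorithm 1 or RK's classifier. There is $C(\Gamma)$ such that, for all $\mathbb P\in\mathcal P(\Gamma)$, $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal E(\hat\phi)\le C(\Gamma)\left(\frac{\log(n/\delta)}{n}\right)^{\frac{1+\alpha}{s+\kappa}}+\delta .$$

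For RK's classifier, this is their Theorem 5. The proof, in Appendix B, integrates $g$ over the points that Lemma 2 does not cover.

## 5 Related work

**Classification with label noise.** The model and the rate are due to RK, who adapted Assumptions 4 and 5 from Gadat et al. (2016). RK's is the only earlier proof of this rate that we know. The midpoint description of the threshold comes from Menon et al. (2015). For fixed $k$, the sign of $T_k$ is essentially the robust nearest neighbour rule of Gao et al. (2016). Reeve and Kabán (2019b) analysed that rule under a different smoothness condition, for which one global $k$ suffices. In Lemma 2, the union bound over sample centres and the $3r$ triangle inequality are taken from RK's analysis of supremum estimation.

**Adaptive nearest neighbour rules.** Stopping at the first significant $k$ is the rule of Balsubramani et al. (2019) for uncorrupted labels. Cai and Wei (2019) use a related rule in transfer learning, and both are in the spirit of Lepski's method. Algorithm 1 applies this stopping rule to the whole of $T_k$, including its threshold. The passage from pointwise error $\delta^2$ to a high-probability bound follows Chaudhuri and Dasgupta (2014) and is also used by RK.

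**Lower bounds.** Averaging two-point tests over a cube is Assouad's method; see Audibert and Tsybakov (2007) for its use in classification. Hiding an extremum of $f$ at a light point beside a heavy one is the idea of RK's four-point example. Our additions are the product $\sigma_0\sigma_j$, which merges the two regimes, and the replacement of the tree by equidistant points. As in RK, the finite metric space depends on $n$, and the theorem makes no claim about a fixed Euclidean space.

## 6 Conclusion

A point with margin $h$ is classified correctly once $\omega$ exceeds a multiple of $L/(nh^s)$ both at the point and at one anchor. In the lower bound, a shortage of data at either location causes errors. These two locations account for the two terms in $\kappa=\max\{\alpha/\gamma,1/\tau\}$, and so for the transition at $\tau\alpha=\gamma$ that RK discovered.

## Appendix A. Proof of the lower bound

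### A.1 A family of distributions

Let $h=c_0n^{-1/(s+\kappa)}$, where $c_0=c_0(\Gamma)>0$ is small. Put $p=\nu/4$, $a=3/4$ and
$$r=(8h)^{1/\beta},\qquad w_0=(8h)^{1/\tau},\qquad w=(h^\alpha/4)^{1/\gamma},\qquad v=a^dw^\gamma=a^dh^\alpha/4 .$$
Since $h\le c_0$, we can ensure for every $n$ that
$$h\le\nu/32,\qquad w_0\le1/12,\qquad a^d+r^d\le1 .$$
In particular, $r\le1/4$. As $\gamma\le1$, we have $v\ge wa^d\ge wr^d$. Hence $m=\lfloor v/(wr^d)\rfloor$ is at least $1$, and
$$wr^d\le v/m\le2wr^d .$$
Let $u=(1-v-w_0r^d)/2$, so that $u\ge1/3$.

Take $\mathcal X=\{0,1,\dots,m\}\cup\{\bot,\top\}$. For $\sigma=(\sigma_0,\dots,\sigma_m)\in\{0,1\}^{m+1}$, define:

| $x$ | anchor $0$ | $\bot$ | query $j\in[m]$ | $\top$ |
|---|---|---|---|---|
| position $\ell(x)$ | $0$ | $0$ | $a$ | $2a$ |
| $\mu(\{x\})$ | $w_0r^d$ | $u$ | $v/m$ | $u$ |
| $\omega(x)$ | $w_0$ | $1/3$ | $w$ | $1/3$ |
| $f(x)$ | $p-4h\sigma_0$ | $p$ | $1/2+(2\sigma_j-3)h$ | $1-p$ |

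For $x\ne y$, set $\rho(x,y)=\max\{r,|\ell(x)-\ell(y)|\}$. This is a metric, being the maximum of a metric and a pseudometric.

Let $\mathbb P_\sigma$ have marginal $\mu$, noise probabilities $\pi_0=p-4h\sigma_0$ and $\pi_1=p$, and regression function $\eta=(f-\pi_0)/b$. By (1), its corrupted regression function is $f$. Since $1/2\le b\le1$,
$$\eta(0)=0,\qquad 0\le\eta(\bot)\le8h,\qquad \eta(j)=\frac12+\frac{(2\sigma_0+2\sigma_j-3)h}{b},\qquad\eta(\top)=1 .$$
Each query $j$ therefore satisfies
$$\phi^*(j)=\sigma_0\sigma_j,\qquad h\le|\eta(j)-1/2|\le6h. \tag{5}$$

**Lemma 4.** *Every $\mathbb P_\sigma$ belongs to $\mathcal P(\Gamma)$.*

**Proof.** The numbering follows the assumptions.

1. Both noise probabilities lie in $[p/2,p]$, and $2p<\nu$.
2. For $\xi\le h$, the margin set is empty. For $h<\xi\le1/4$, it contains only queries, whose total mass is $v\le\xi^\alpha$. For $\xi>1/4$, we have $C_\alpha\xi^\alpha\ge1$.
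3. The only nonzero distances below $1$ are $r$ and $a$. At distance $r$, values of $\eta$ differ by at most $8h=r^\beta$. At distance $a$, they differ by at most $1/2+6h\le a\le a^\beta$.
4. At $\bot$ and $\top$, use $u\ge1/3$. Every other point $x$ has mass at least $\omega(x)r^d$, which settles $t\le r$. For $t>r$, the ball around $0$ contains $\bot$, of mass at least $w_0$. The ball around a query has mass $v\ge wa^d$ if $r<t\le a$, and mass $1$ if $t>a$.
5. Let $\epsilon<1/3$, so that $\bot$ and $\top$ lie outside $\{\omega<\epsilon\}$. The queries lie in this set only if $w<\epsilon$, and then contribute $a^dw^\gamma\le a^d\epsilon^\gamma$. The anchor lies in it only if $w_0<\epsilon$, and then contributes $r^dw_0\le r^d\epsilon^\gamma$. The total is at most $\epsilon^\gamma$.
6. Let $\epsilon<1/3$. For the infimum of $1-\eta$, use $\top$. For that of $\eta$, use the anchor if $\epsilon<w_0$. Otherwise use $\bot$, where $\eta(\bot)\le8h=w_0^\tau\le\epsilon^\tau$. ∎

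### A.2 Proof of Theorem 1

Fix a classifier $\hat\phi$ and a query $j$. Let $i$ be whichever of $0$ and $j$ has smaller mass. Then
$$\mu(\{i\})\le2r^d\min\{w_0,w\}\le K h^{d/\beta+\kappa},\qquad K=2\cdot8^{d/\beta+1/\tau}.$$

Pair each $\sigma$ satisfying $\sigma_0=\sigma_j=1$ with the vector $\sigma'$ obtained by setting bit $i$ to zero. The two corrupted regression functions differ only at $i$. There they differ by at most $4h$, and both lie in $[p/2,1/2]$.

By $\log t\le t-1$, Bernoulli laws with means $q$ and $q'$ have Kullback–Leibler divergence at most $(q-q')^2/(q'(1-q'))$. The two laws of the corrupted sample thus satisfy
$$\mathrm{KL}\le n\,\mu(\{i\})\,\frac{64h^2}{p}\le\frac{64K}{p}\,c_0^{\,s+\kappa}\le\frac12$$
for small enough $c_0$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, bounds their total variation distance by $1/2$.

By (5), the Bayes label at $j$ is $1$ under $\sigma$ and $0$ under $\sigma'$. The two probabilities that $\hat\phi(j)\ne\phi^*(j)$ therefore sum to at least $1/2$. The pairs are disjoint, and their number is one quarter of the size of the cube. Averaged over all $\sigma$, the probability that $\hat\phi(j)\ne\phi^*(j)$ is thus at least $1/8$.

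Each such error adds at least $2hv/m$ to the excess risk. Summing over $j$ shows that, for some $\sigma$,
$$\mathbb E\,\mathcal E(\hat\phi)\ge\frac{hv}{4}=\frac{a^d}{16}\,h^{1+\alpha}=\frac{a^dc_0^{1+\alpha}}{16}\,n^{-\frac{1+\alpha}{s+\kappa}} .$$
Lemma 4 completes the proof. ∎

## Appendix B. Proof of the upper bound

Fix $\theta=\theta(\Gamma)\in(0,\min\{t_\gamma,t_\tau\})$ with $C_\tau\theta^\tau<1/4$. Define $\Delta$ by
$$\theta\Delta^{s+\kappa}=AL/n.$$
We show that $\mathcal E(\hat\phi)\le C\Delta^{1+\alpha}+\delta$ with probability at least $1-\delta$, for some $C=C(\Gamma)\ge1$. Since $\mathcal E\le1$, we may assume $\Delta<1$. Split $\{x\in\mathcal X_\mu:g(x)\ge\Delta\}$ into the set $G$ on which
$$\omega(x)\ge\frac{AL}{n\,g(x)^s}=\theta\Delta^\kappa\left(\frac{\Delta}{g(x)}\right)^s$$
and the remainder $H$.

**Errors on $G$.** Apply Assumption 6 with $\epsilon=\theta\Delta^\kappa$. As $\kappa\tau\ge1$, it provides $z_0,z_1\in\mathcal X_\mu$ with $\omega(z_0),\omega(z_1)>\theta\Delta^\kappa$ and
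$$\eta(z_0)<\Delta/4,\qquad 1-\eta(z_1)<\Delta/4.$$
Lemma 2 therefore applies to every $x\in G$, with $z_0$ or $z_1$ as anchor. By Fubini's theorem, $\mu(G\cap\{\hat\phi\ne\phi^*\})$ has expectation at most $\delta^2$. By Markov's inequality, it is at most $\delta$ with probability at least $1-\delta$.

**Errors outside $G$.** Assumption 2 gives $\int_{\{g<\Delta\}}g\,d\mu\le C_\alpha\Delta^{1+\alpha}$. If $x\in H$ and $g(x)>\Delta t$, then $\omega(x)<\theta\Delta^\kappa\min\{1,t^{-s}\}$. Assumption 5 and $\kappa\gamma\ge\alpha$ now give
$$\int_Hg\,d\mu=\Delta\int_0^\infty\mu\big(H\cap\{g>\Delta t\}\big)\,dt\le C_\gamma\Delta^{1+\kappa\gamma}\int_0^\infty\min\{1,t^{-s\gamma}\}\,dt\le\frac{C_\gamma\,s\gamma}{s\gamma-1}\,\Delta^{1+\alpha}.$$
Adding the three contributions proves the claim. For $n\ge2$ we have $L\le5\log(n/\delta)$, and Theorem 3 follows.

**The case $n=1$.** Here both classifiers always output $1$. Assumption 6 gives $z\in\mathcal X_\mu$ with $\omega(z)>\theta$ and $\eta(z)>3/4$. By Assumptions 3 and 4, $\mu(\eta>1/2)\ge c_1:=\theta(4C_\beta)^{-d/\beta}$. Hence $\mathcal E(\hat\phi)\le1-c_1$, which settles $\delta\ge1-c_1$. For smaller $\delta$, the ratio $L/\log(1/\delta)$ is bounded in terms of $\Gamma$, so the claim again suffices. ∎

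## Appendix C. Proof of the pointwise guarantee for RK's classifier

We first recall the classifier. Call an integer $q$ *admissible* if $8\log(6n/\delta^2)\le q\le n/2$. Let $I_q$ be the closed interval with centre $\hat f_q(x)$ and half-width
$$\lambda_q=\sqrt{2\log(12n/\delta^2)/q}\ \in\ [\sqrt2\,e_q,\ 2e_q].$$
Let $\hat k$ be the largest admissible integer such that the intervals $I_q$, for admissible $q\le\hat k$, have a common point. Put
$$\hat\pi_0=\min_{j,q\in[n]}\{\hat f_q(X_j)+e_q\},\qquad1-\hat\pi_1=\max_{j,q\in[n]}\{\hat f_q(X_j)-e_q\}.$$
The classifier outputs $\mathbb 1\{2\hat f_{\hat k}(x)-\hat\pi_0-(1-\hat\pi_1)\ge0\}$. RK leave it undefined when no integer is admissible, and we let it output $1$ in that case.

Now resume the proof of Lemma 2 after (4). The integer $k$ is admissible, since $16L\le k\le n/2$. For $q\le k$ we have $h/4\le(\sqrt2-1)e_q$, so (2) gives $f(x)\in I_q$. Hence $\hat k\ge k$ and $I_{\hat k}$ meets $I_k$. It follows that
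$$|\hat f_{\hat k}(x)-f(x)|\le3\lambda_k\le6h.$$
Also, (2) gives $\hat\pi_0\le\hat f_k(X_i)+e_k\le f(z)+3h$, and (3) gives $1-\hat\pi_1\le1-\pi_1$. By (4),
$$2\hat f_{\hat k}(x)-\hat\pi_0-(1-\hat\pi_1)\ge16h-12h-3h>0,$$
so the output is $1$. The inequality is strict, so exchanging the labels handles $\eta(x)<1/2$. ∎
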